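# On the Price of Staggered Stopping in Information Retrieval Games with Proportional Ranking Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategic publisher may optimize her content for a limited time and then commit to her average document. Madmon et al. (2025) showed that, under proportional ranking with a concave activation function, this leads to an approximate Nash equilibrium, provided that all publishers stop at nearly the same time. We determine how far this guarantee can be improved. Suppose that $n$ publishers stop at $M$ distinct times, and that each has average regret at most $\delta\le 1/n$ at every stopping time up to her own. We prove that, however far apart these times are, the gain from deviating at the end is at most of order
$$\min\Big\{Mn\delta,\ \sqrt{M\delta/n},\ (\delta/n^3)^{1/4}\Big\},$$
with a constant that depends on the activation. For every linear activation and all $n$, $M$ and $\delta$, we construct a game, with a suitably chosen distance, and dynamics that attain this order. Over all market sizes, the optimal guarantee is therefore $\Theta(\delta^{2/3})$ for simultaneous stopping and $\Theta(\delta^{1/2})$ for staggered stopping. We also show that for general socially-concave ranking functions, nearly simultaneous stopping is needed even at zero regret.

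## 1 Introduction

Search engines and recommender systems divide their users' attention among publishers, and publishers revise their content to obtain more of it. The ranking function thus determines which documents are written, and whether the revisions ever end. A system designer would like the corpus to settle at a *Nash equilibrium*, where no publisher benefits from a further revision.

Madmon et al. (2025) gave the designer a simple way to pursue this goal. If exposure is proportional to a concave, decreasing function of the distance from the query, then the game is *socially concave*, and the time average of any no-regret dynamics approaches equilibrium. A convergent average does not by itself mean that the corpus stops changing. They therefore considered publishers who learn until their optimization budget runs out, and then publish their average document forever. Their Proposition 1 bounds the gain from deviating at the resulting corpus.

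This bound has two weaknesses. First, it charges each publisher for the fraction of the horizon during which she has stopped while others are still learning. It says nothing once one budget is many times larger than another. Second, it adds up the regrets of all $n$ publishers, although a typical publisher's entire exposure is only $1/n$. In this paper, we ask how much of each loss is real.

**Our contribution** We find the worst-case gain from deviating, up to a factor depending on the activation, as a function of the number of publishers $n$, the number of distinct stopping times $M$, and the average regret $\delta\le1/n$ (Theorem 2). The upper bound holds for every concave activation and does not depend on the distances between the stopping times. It requires each publisher's regret to be small at the earlier stopping times as well as at her own, and we show that some such requirement is necessary.

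The matching lower bound holds for every linear activation, in two dimensions, with a distance designed for the purpose. It shows that staggering has a real price. In a large market where each publisher's average regret is a fraction $\rho$ of the typical exposure, the gain from deviating is at most a fraction of order $\rho^{1/2}$ if all stop together. It can be of order $\rho^{1/4}$ if they stop one group after another.

We then mark the limits of this result. Staggering costs only a constant factor if the average regret decays polynomially. The same holds under the squared Euclidean distance, if the activation has nonzero slope at zero. In the other direction, for a non-proportional socially-concave ranking function the stopping-time term of Madmon et al. is tight up to a constant. Among proportional ones, the dependence on the activation cannot be removed.

### 1.1 Related work

Learning by strategic publishers was studied for finitely many topics by Ben-Porat et al. (2019), and in embedding spaces by Madmon et al. (2023). Recent work treats diversified search results (Reinman et al., 2026) and generative search (Dekel et al., 2026). The work closest to ours is Madmon et al. (2025), from which we take both the model and the stopping procedure. We know of no earlier improvement of their Proposition 1, and of no lower bound for it.

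Socially concave games were introduced by Even-Dar et al. (2009), whose theorem gives the bound $n\delta$ for simultaneous stopping. Hart and Mas-Colell (2015) and Sandomirskiy and Wincelberg (2026) study uniqueness of the coarse correlated equilibrium, which corresponds to the limit of zero regret. Another line of work proves that proportional contests are monotone games and deduces the convergence of particular gradient methods (Yao et al., 2024; Ben Mazziane et al., 2026). In these works, players do not stop at different times.

Our proofs borrow several ideas. Parts (i) and (ii) of Lemma 3 adapt the averaging argument of Even-Dar et al., and Lemma 4 uses the monotonicity of proportional contests. The observation that small regret limits the fluctuations of an aggregate appears for routing games in Blum et al. (2006). Our comparison of successive equilibria combines cyclic monotonicity (Rockafellar, 1966) with a quadratic correction in the spirit of Johari and Tsitsiklis (2004). The lower bound uses the fact that correlated play can outperform every fixed action (Moulin and Vial, 1978).

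## 2 Preliminaries

**Game theory** We consider games with players $N=\{1,\dots,n\}$, where $n\ge2$, compact convex action sets $X_i$, and continuous utilities $u_i$. The *gap* of player $i$ at a profile $x$ is
$$\operatorname{gap}_i(x):=\max_{a\in X_i}u_i(a,x_{-i})-u_i(x).$$
A profile is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if all gaps are at most $\varepsilon$, and an NE if all are zero.

**No-regret dynamics** For a sequence of profiles $x^{(1)},x^{(2)},\dots$, the regret of player $i$ and the average profile after $T$ rounds are
$$\operatorname{Reg}_i^T:=\max_{a\in X_i}\sum_{t=1}^T\big[u_i(a,x^{(t)}_{-i})-u_i(x^{(t)})\big],\qquad \hat x^{(T)}:=\frac1T\sum_{t=1}^Tx^{(t)}.$$

**Concave games** A game is *concave* if each $u_i$ is concave in $x_i$. Every such game has an NE (Rosen, 1965). A game is *socially concave* with equal weights, the only case we need, if $\sum_iu_i$ is concave and each $u_i$ is convex in $x_{-i}$. Such a game is concave, as one sees by writing $u_i=\sum_ju_j-\sum_{j\ne i}u_j$.

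**Theorem 1** (Even-Dar et al., 2009). *In a socially concave game with equal weights, $\hat x^{(T)}$ is an $\varepsilon$-NE for $\varepsilon=\frac1T\sum_j\operatorname{Reg}_j^T$.*

## 3 The model

In the *publishers' game* of Madmon et al. (2025), documents and information needs are points of $[0,1]^k$. Publisher $i$ has an initial document $x_0^i$ and an integrity parameter $\lambda_i>0$, and she chooses a document $x_i$. An information need $x^*$ is drawn from a demand distribution $P^*$, and a ranking function returns a probability vector $r(x;x^*)$ of exposures. The utilities are
$$u_i(x):=\mathbb E_{x^*\sim P^*}\big[r_i(x;x^*)\big]-\lambda_i\,d(x_i,x_0^i).$$
Here $d$ is a semi-metric with values in $[0,1]$: it is symmetric and vanishes exactly on the diagonal. It is convex in each argument, and $d(\cdot,a)$ is twice differentiable whenever $a$ is an initial document or lies in the support of $P^*$.

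A *proportional ranking function* (PRF) has the form
$$r_i(x;x^*)=\frac{g(d(x_i,x^*))}{\sum_jg(d(x_j,x^*))},$$
where the *activation* $g:[0,1]\to(0,\infty)$ is twice differentiable and strictly decreasing. We write $\kappa:=g(0)/g(1)$. The *linear* activations are $g(t)=b-t$ with $b>1$. If $g$ is concave, every induced game is socially concave with equal weights (Madmon et al., 2025, Theorem 2).

**Definition 1.** A *committing dynamics* with stopping times $T_1,\dots,T_n$ is a sequence of profiles in which $x_i^{(t)}=x_i^{\rm eq}:=\hat x_i^{(T_i)}$ for all $t>T_i$. We call $x^{\rm eq}$ the *committed profile*, and write $T_{\min}$ and $T_{\max}$ for the first and last stopping times.

Note that $\hat x_i^{(t)}=x_i^{\rm eq}$ for all $t\ge T_i$. The guarantee we set out to improve is the following.

**Proposition 1** (Madmon et al., 2025). *In a socially concave publishers' game, the committed profile is an $\varepsilon$-NE for*
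$$\varepsilon=\frac1{T_{\max}}\sum_{j}\Big(\operatorname{Reg}_j^{T_j}+(1+\lambda_j)(T_{\max}-T_j)\Big).$$

The second term cannot be removed if regret is measured only at each publisher's own stopping time. A publisher with a very large budget could then behave arbitrarily during a rival's entire learning period. Appendix B.7 gives an example. We therefore measure regret at the earlier stopping times too.

**Definition 2.** A committing dynamics has *average regret at most $\delta$* if $\operatorname{Reg}_i^{\tau}\le\delta\tau$ for every publisher $i$ and every $\tau\in\{T_1,\dots,T_n\}$ with $\tau\le T_i$.

## 4 Main result

We now determine how far the committed profile can be from equilibrium. Define
$$\mathcal E(n,M,\delta):=\min\Big\{Mn\delta,\ \sqrt{M\delta/n},\ (\delta/n^3)^{1/4}\Big\}.$$

**Theorem 2.** *Let $n\ge2$, $1\le M\le n$ and $0<\delta\le1/n$.*

*I. Consider any $n$-publisher game induced by a PRF with a concave activation. If a committing dynamics has at most $M$ distinct stopping times and average regret at most $\delta$, then*
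$$\max_i\operatorname{gap}_i(x^{\rm eq})\le C\,\mathcal E(n,M,\delta),$$
*where $C$ depends only on $\kappa$.*

*II. For every linear activation there are an $n$-publisher game, with $k=2$, two information needs and a suitable semi-metric, and a committing dynamics with at most $M$ distinct stopping times, such that $\operatorname{Reg}_i^t\le\delta t$ for all $i$ and all $t\le T_i$, and*
$$\max_i\operatorname{gap}_i(x^{\rm eq})\ge c\,\mathcal E(n,M,\delta).$$
*Here $c>0$ depends only on the activation, and $T_{\min}$ can be taken arbitrarily large. If $M\ge2$ and $n\ge16$, at least $\lfloor n/4\rfloor$ publishers have such a gap.*

For Part I, proved in Appendices B.1–B.3, we first show that each publisher nearly best-responds to the average profile at the moment she stops. It remains to control how much her competitors drift afterwards. We follow the exact equilibria of the games played by the publishers who are still learning. A potential-like argument shows that the errors of the successive stopping times add up in squares, and that their total is also limited by the fact that each publisher stops only once.

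For Part II, proved in Appendix B.4, a document has a *quality*, which helps it with both information needs, and a *slant*, which favors one need at the expense of the other. At least half of the publishers oscillate slightly in slant. A small group oscillates against them, and so outperforms its own average document. The group spends this advantage on unprofitably high quality, and then stops. Its slant averages to zero, but its excess quality stays in the corpus. The next group repeats the process, and the publishers who stopped first face ever stronger competition.

To interpret the theorem, let $\rho=n\delta$ be the regret as a fraction of the typical exposure $1/n$. When $n\ge\rho^{-1/2}$, the worst-case gap in the same units is of order $\min\{\sqrt{M\rho},\rho^{1/4}\}$. It grows with the number of stopping times until $M\approx\rho^{-1/2}$, and then saturates. Even for $M=1$, this improves on Theorem 1, which gives $n\rho$ in these units. Maximizing over $n$ gives the following.

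**Corollary 1.** *Fix a concave activation and let $0<\delta\le1/8$. For any number of publishers, a committing dynamics with average regret at most $\delta$ ends in an $O(\delta^{1/2})$-NE. If all publishers stop together, it ends in an $O(\delta^{2/3})$-NE. For linear activations, both orders are optimal.*

**When staggering is harmless** The construction behind Part II keeps the average regret from decaying over many doublings of the horizon, and it uses a distance that is almost flat in the relevant directions. Excluding either feature removes the dependence on $M$. The proofs are in Appendix B.5.

**Proposition 2.** *Consider a game induced by a PRF with a concave activation. Let $0<\delta\le1/n$ and $0<\beta\le1$. If a committing dynamics satisfies $\operatorname{Reg}_i^t\le\delta t\,(T_{\min}/t)^\beta$ for all $i$ and all $T_{\min}\le t\le T_i$, then $x^{\rm eq}$ is an $\varepsilon$-NE for*
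$$\varepsilon=C\beta^{-2}\min\big\{n\delta,\sqrt{\delta/n}\big\},$$
*where $C$ depends only on $\kappa$.*

This covers regret bounds of order $\sqrt t$ or $\log t$ that hold at all times. For such learners, the guarantee is as good, up to a constant, as if everybody had stopped at $T_{\min}$.

**Proposition 3.** *Let $d(a,a')=\frac1k\|a-a'\|_2^2$, and let the activation $g$ be concave with $g'(0)<0$. Every committing dynamics with average regret at most $\delta$ ends in a $C\delta$-NE, where $C$ depends only on $g$.*

## 5 Comparison of ranking functions

Proposition 1 holds for all socially concave publishers' games, with constants that do not depend on the ranking function. We show that neither feature can be kept once its stopping-time term is dropped. The proofs are in Appendix B.6.

### 5.1 Beyond proportional ranking

**Proposition 4.** *There is a symmetric two-publisher ranking function, strictly decreasing in a publisher's own distance, that induces socially concave games and has the following property. In one of its games, for all $T_1<T_2$, some committing dynamics has $\operatorname{Reg}_i^t\le0$ for all $i$ and $t\le T_i$, and*
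$$\operatorname{gap}_1(x^{\rm eq})\ge\frac{T_2-T_1}{32\,T_2}.$$

Thus social concavity alone cannot yield Part I of Theorem 2. Tolerance of unequal budgets is an additional benefit of proportional ranking.

### 5.2 Within proportional ranking

**Proposition 5.** *Let $g(t)=1+\xi-t$ with $0<\xi\le1/100$. There is a two-publisher game with $k=1$ and $d(a,a')=|a-a'|$ such that, for every $T$, some committing dynamics with stopping times $T$ and $3T$ has average regret at most $4\xi$ and $\operatorname{gap}_1(x^{\rm eq})\ge1/16$.*

Since $\kappa=1+1/\xi$, the constant in Part I must grow at least linearly in $\kappa$. In the simulations of Madmon et al. (2025), intercepts close to $1$ gave the highest users' welfare within the linear family. Proposition 5 shows that, in the worst case, such intercepts make the ecosystem very sensitive to unequal budgets.

## 6 Discussion

We determined the order of the equilibrium guarantee that regret bounds provide when publishers commit to their average documents. Under a fixed concave activation, the publishers need not stop at nearly the same time, as long as their regret is small whenever someone stops. For linear activations, the worst-case guarantee nevertheless deteriorates with the number of stopping times, and our construction attains it throughout the range $\delta\le1/n$. The designer can prevent this deterioration through the choice of distance, and the publishers can prevent it through their choice of learning algorithm. Appendix A lists what remains open.

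## References

Y. Ben Mazziane, C.-M. Mboulou Moutoubi, E. Altman, and F. De Pellegrini. Learning in proportional allocation auctions games. arXiv:2603.25303, 2026.

O. Ben-Porat, I. Rosenberg, and M. Tennenholtz. Convergence of learning dynamics in information retrieval games. *AAAI*, 2019.

A. Blum, E. Even-Dar, and K. Ligett. Routing without regret: On convergence to Nash equilibria of regret-minimizing algorithms in routing games. *PODC*, 2006.

S. Dekel, O. Madmon, M. Tennenholtz, and O. Kurland. Learning dynamics of strategic publishers in generative AI ecosystems. arXiv:2607.25514, 2026.

E. Even-Dar, Y. Mansour, and U. Nadav. On the convergence of regret minimization dynamics in concave games. *STOC*, 2009.

S. Hart and A. Mas-Colell. Markets, correlation, and regret-matching. *Games and Economic Behavior*, 93, 2015.

R. Johari and J. N. Tsitsiklis. Efficiency loss in a network resource allocation game. *Mathematics of Operations Research*, 29(3), 2004.

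O. Madmon, I. Pipano, I. Reinman, and M. Tennenholtz. The search for stability: Learning dynamics of strategic publishers with initial documents. arXiv:2305.16695, 2023.

O. Madmon, I. Pipano, I. Reinman, and M. Tennenholtz. On the convergence of no-regret dynamics in information retrieval games with proportional ranking functions. *ICLR*, 2025. arXiv:2405.11517.

H. Moulin and J.-P. Vial. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. *International Journal of Game Theory*, 7, 1978.

I. Reinman, O. Madmon, M. Tennenholtz, and O. Kurland. Stability in competitive search with results diversification. arXiv:2606.10053, 2026.

R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17(3), 1966.

J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 33(3), 1965.

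F. Sandomirskiy and B. Wincelberg. Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470, 2026.

F. Yao, C. Li, D. Nekipelov, H. Wang, and H. Xu. Human vs. generative AI in content creation competition: Symbiosis or conflict? arXiv:2402.15467, 2024.

## A Limitations

Our lower bounds concern what can be deduced from regret bounds, which is the information used in Theorem 1 and Proposition 1. They do not assert that a particular learning algorithm follows our dynamics. The games in Part II of Theorem 2 depend on $n$, $M$ and $\delta$, and we prove tightness only for linear activations. We do not determine the optimal dependence on $\kappa$, or the worst case with a single information need. Activations with $g(1)=0$ are not covered.

## B Proofs

### B.1 Notation and estimates for one publisher

In B.1–B.3 and B.5, $g$ is concave and rescaled so that $g(1)=1$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change between lines. The notation $\lesssim$ hides such a constant.

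For a document $a$, let $y(a)$ be the function $x^*\mapsto g(d(a,x^*))$, which takes values in $[1,\kappa]$. Expectations are over $P^*$, and $\|\cdot\|$ is the $L^2(P^*)$ norm. Put
$$Y(x):=\sum_jy(x_j),\qquad Y_{-i}(x):=Y(x)-y(x_i),\qquad c_i(a):=\lambda_id(a,x_0^i).$$
Then $u_i(x)=\mathbb E[y(x_i)/Y(x)]-c_i(x_i)$ and $n\le Y\le\kappa n$.

To prove Proposition 3 at the same time, fix $\mu\in[0,1]$ such that, for all $a,a'$ and all $x^*$ in the support of $P^*$,
$$y(a')\le y(a)+\nabla y(a)\cdot(a'-a)-\mu\,(y(a')-y(a))^2.\tag{1}$$
Since $y$ is concave in the document, $\mu=0$ is always allowed, and this value suffices for Theorem 2. Applying (1) from a midpoint to both endpoints gives
$$y\Big(\frac{a+a'}2\Big)\ge\frac{y(a)+y(a')}2+\frac\mu4(y(a)-y(a'))^2.\tag{2}$$

Define
$$\sigma:=\frac\mu n+\frac1{n^2}\in\Big[\frac1{n^2},\frac2n\Big],\qquad \psi(h):=\min\Big\{\frac hn,\frac{h^2}{n^2\sigma}\Big\}.$$
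The function $\psi$ is increasing, and $\psi(th)\le t^2\psi(h)$ for $t\ge1$. For two profiles, let
$$A(x,x'):=\frac{\|Y(x)-Y(x')\|^2}{n^2}+\frac\mu n\sum_i\|y(x_i)-y(x_i')\|^2,$$
$$D(x,x')^2:=\frac{\|Y(x)-Y(x')\|^2}{n^2}+\sigma\sum_i\|y(x_i)-y(x_i')\|^2.$$
Both $\sqrt A$ and $D$ satisfy the triangle inequality. Finally, let
$$h_i(x,x'):=\|Y_{-i}(x)-Y_{-i}(x')\|/n\le2D(x,x').$$

**Lemma 1.** *Fix $i$ and profiles $x,\tilde x$. Let $U(a)=u_i(a,x_{-i})$, $\tilde U(a)=u_i(a,\tilde x_{-i})$ and $h=h_i(x,\tilde x)$. If $a$ maximizes $U$, then for every $a'$,*
$$\sigma\|y(a)-y(a')\|^2\lesssim U(a)-U(a'),\tag{3}$$
$$\tilde U(a)-\tilde U(a')\ge\tfrac12\big(U(a)-U(a')\big)-C\psi(h).\tag{4}$$
*In particular, if $x_i=\tilde x_i$, then*
$$\operatorname{gap}_i(x)\lesssim\operatorname{gap}_i(\tilde x)+\psi(h).\tag{5}$$

*Proof.* Let $f(s,W)=s/(s+W)$ for $s\in[1,\kappa]$ and $W\in[n-1,\kappa(n-1)]$. Its partial derivatives satisfy
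$$f_s\ge\frac cn,\qquad \frac c{n^2}\le-f_{ss}\le\frac2{n^2},\qquad |f_{sW}|\le\frac1{n^2}.\tag{6}$$
Put $e=\|y(a)-y(a')\|\le\kappa$. By (2), (6) and the convexity of $c_i$,
$$U(a)\ge U\Big(\frac{a+a'}2\Big)\ge\frac{U(a)+U(a')}2+c\sigma e^2,$$
which gives (3).

By the bound on $f_{sW}$ and the Cauchy–Schwarz inequality, $\tilde U(a)-\tilde U(a')\ge U(a)-U(a')-eh/n$. By (3), the right side is at least $\frac12(U(a)-U(a'))-(eh/n-c\sigma e^2)$. The last bracket is at most $\kappa h/n$, and also at most $h^2/(4c\sigma n^2)$. This proves (4). Taking $a'=x_i$ proves (5). ∎

### B.2 The state of the game at a stopping time

**Lemma 2.** *Let $x^{(1)},\dots,x^{(T)}$ be profiles with mean $\bar x$, and let*
$$R:=\frac1T\sum_t\sum_i\big[u_i(\bar x_i,x^{(t)}_{-i})-u_i(x^{(t)})\big].$$
*Then $\frac1T\sum_tA(x^{(t)},\bar x)\lesssim R$. Moreover, $A(\hat x^{(t)},\bar x)\lesssim R$ whenever $T/2\le t\le T$.*

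*Proof.* Fix $x^*$, write $\bar Y=Y(\bar x)$, and define the convex function
$$B(x):=\sum_iy(\bar x_i)\Big[\frac1{y(\bar x_i)+Y_{-i}(x)}-\frac1{\bar Y}+\frac1{\bar Y^2}\sum_{j\ne i}\nabla y(\bar x_j)\cdot(x_j-\bar x_j)\Big].$$
The gradient terms cancel when we average over $t$. Since $\sum_iu_i$ is concave,
$$\mathbb E\Big[\frac1T\sum_tB(x^{(t)})\Big]=\frac1T\sum_t\sum_i\big[u_i(\bar x_i,x^{(t)}_{-i})-u_i(\bar x)\big]\le R.$$

For a profile $x$, let $\Delta_j=y(x_j)-y(\bar x_j)$ and $\Delta=\sum_j\Delta_j$. Use (1) and the identity
$$\frac1{\bar Y+s}-\frac1{\bar Y}=-\frac s{\bar Y^2}+\frac{s^2}{\bar Y^2(\bar Y+s)}$$
with $s=\Delta-\Delta_i$. This gives
$$B(x)\gtrsim\frac\mu n\sum_j\Delta_j^2+\frac1{n^3}\sum_i(\Delta-\Delta_i)^2.$$
As $\sum_i(\Delta-\Delta_i)=(n-1)\Delta$, the last sum is at least $n\Delta^2/4$. Taking expectations proves the first claim.

For the second claim, $B$ is convex and nonnegative, so $B(\hat x^{(t)})\le\frac2T\sum_{t'=1}^TB(x^{(t')})$ for $T/2\le t\le T$. ∎

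**Lemma 3.** *Consider a committing dynamics and a time $\tau$ such that $\operatorname{Reg}_j^{\min\{\tau,T_j\}}\le\delta\tau$ for all $j$. Suppose that $\rho:=n\delta\le1$. Let $\bar x=\hat x^{(\tau)}$ and $S=\{i:T_i\ge\tau\}$. Then:*

*(i) the first $\tau$ profiles satisfy $R\le\rho$ in Lemma 2;*

*(ii) $\sum_{i\in S}\operatorname{gap}_i(\bar x)\le\rho$;*

*(iii) $\operatorname{gap}_i(\bar x)\lesssim\psi(\sqrt\rho)$ for every $i\in S$.*

*Proof.* Choose $a_i$ arbitrarily for $i\in S$, and let $a_i=\bar x_i=x_i^{\rm eq}$ otherwise. For every $i$,
$$\frac1\tau\sum_{t\le\tau}\big[u_i(a_i,x_{-i}^{(t)})-u_i(x^{(t)})\big]\le\delta,\tag{7}$$
because for $i\notin S$ the terms with $t>T_i$ vanish. Taking $a=\bar x$ and summing over $i$ gives (i).

Now let $a_i$ be a best response to $\bar x_{-i}$ for each $i\in S$. Sum (7) over all $i$, and apply Jensen's inequality to the convex functions $u_i(a_i,\cdot)$ and the concave function $\sum_iu_i$. This gives (ii).

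For (iii), let $H^2=\frac1\tau\sum_{t\le\tau}h_i(x^{(t)},\bar x)^2$. Apply (4) to each term of (7), and use the concavity of $u_i(\cdot,\bar x_{-i})$:
$$\operatorname{gap}_i(\bar x)\lesssim\delta+\frac1\tau\sum_{t\le\tau}\psi\big(h_i(x^{(t)},\bar x)\big)\le\delta+\psi(H).$$
Here $\delta\le2\psi(\sqrt\rho)$, since $\rho\le1$ and $\sigma\le2/n$. By (i) and Lemma 2,
$$H^2\lesssim\rho+\frac1{n^2\tau}\sum_{t\le\tau}\|y(x_i^{(t)})-y(\bar x_i)\|^2.$$
If $\mu\ge1/n$, the last term is $\lesssim\rho$ by Lemma 2. If $\rho\ge1/n^2$, it is at most $\kappa^2\rho$. In both cases (iii) follows. In the remaining case, $\sigma\le2/n^2$ and $\rho<1/n^2$, so $\psi(\sqrt\rho)\ge\rho/2$, and (iii) follows from (ii). ∎

Next, define the marginal exposure and the linearized gains by
$$w_i(x):=\frac1{Y(x)}-\frac{y(x_i)}{Y(x)^2},$$
$$L_i(x;a):=\mathbb E\big[w_i(x)(y(a)-y(x_i))\big]-c_i(a)+c_i(x_i),\qquad L(x;x'):=\sum_iL_i(x;x_i').$$
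Let $0<\theta\le1$. By the concavity of $y$, the convexity of $c_i$ and (6), a deviation to $(1-\theta)x_i+\theta a$ gains at least $\theta L_i(x;a)-\theta^2\|y(a)-y(x_i)\|^2/n^2$. Hence
$$L_i(x;a)\le\frac{\operatorname{gap}_i(x)}\theta+\frac\theta{n^2}\|y(a)-y(x_i)\|^2.\tag{8}$$
In particular, if $\operatorname{gap}_i(x)=0$, then $L_i(x;a)\le0$ for all $a$.

**Lemma 4.** *If $x$ and $x'$ agree outside $S$, and $\sum_{i\in S}\big(\operatorname{gap}_i(x)+\operatorname{gap}_i(x')\big)\le\gamma$, then $D(x,x')^2\lesssim\gamma$.*

*Proof.* The sequence $x,x'$ has $R\le\gamma/2$ in Lemma 2, so $A(x,x')\lesssim\gamma$. Let $\Delta_i=y(x_i')-y(x_i)$ and $\Delta=\sum_i\Delta_i$. It remains to bound $\sum_i\|\Delta_i\|^2/n^2$.

Move the vector of activations linearly from that of $x$ to that of $x'$. Along this segment, let $Y$ be its sum and $p_i$ the share of publisher $i$. The derivative of $-\sum_iw_i\Delta_i$ is
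$$\frac{\Delta^2+\sum_i\Delta_i^2-2\Delta\sum_ip_i\Delta_i}{Y^2}=\frac{\sum_ip_i(\Delta-\Delta_i)^2+\sum_i(1-p_i)\Delta_i^2}{Y^2}.$$
We have $1-p_i\ge1/(1+\kappa)$. Integrating, and then using (8) for $i\in S$,
$$\frac c{n^2}\sum_i\|\Delta_i\|^2\le L(x;x')+L(x';x)\le\frac\gamma\theta+\frac{2\theta}{n^2}\sum_i\|\Delta_i\|^2.$$
Taking $\theta=\min\{1,c/4\}$ completes the proof. ∎

### B.3 Proof of Theorem 2, Part I

Let $\rho=n\delta$. As $\mathcal E$ is nondecreasing in $M$, we may assume that there are exactly $M$ stopping times $\tau_1<\dots<\tau_M$. Put
$$G_\ell:=\{i:T_i=\tau_\ell\},\qquad S_\ell:=\{i:T_i\ge\tau_\ell\},\qquad \bar x^\ell:=\hat x^{(\tau_\ell)}.$$
Let $z^\ell$ be a profile in which the publishers outside $S_\ell$ play their committed documents, and those in $S_\ell$ play an NE of the remaining concave game. Set $S_{M+1}=\emptyset$ and $z^{M+1}=x^{\rm eq}$.

The profile $\bar x^\ell$ agrees with $z^\ell$ outside $S_\ell$, and with $z^{\ell+1}$ outside $S_{\ell+1}$. Lemmas 3(ii) and 4 therefore give
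$$D(\bar x^\ell,z^\ell)+D(\bar x^\ell,z^{\ell+1})\lesssim\sqrt\rho.\tag{9}$$
Our aim is to bound $\eta:=\max_JD(z^J,z^1)$.

**Step 1: the loss at one stopping time.** We claim that
$$L(z^{\ell+1};z^\ell)\lesssim\min\big\{\rho,\ |G_\ell|\,\psi(\sqrt\rho)\big\}.\tag{10}$$
Let $\Delta_i=y(z_i^\ell)-y(\bar x_i^\ell)$. By the definition of $L$,
$$L(z^{\ell+1};z^\ell)=L(z^{\ell+1};\bar x^\ell)+L(\bar x^\ell;z^\ell)+\mathbb E\sum_i\big(w_i(z^{\ell+1})-w_i(\bar x^\ell)\big)\Delta_i.$$
The first term is nonpositive, since the two profiles differ only on $S_{\ell+1}$, where $z^{\ell+1}$ has zero gaps. The second is $\lesssim\rho$, by (8) with $\theta=1$, Lemma 3(ii) and (9).

For the third term, let $\Gamma_i=y(z_i^{\ell+1})-y(\bar x_i^\ell)$ and $\Gamma=\sum_i\Gamma_i$. By the formula for $w_i$, the expression inside the expectation is at most a constant times
$$\frac{|\Gamma|\,|\sum_i\Delta_i|}{n^2}+\frac{\sum_i|\Gamma_i||\Delta_i|}{n^2}+\frac{|\Gamma|\sum_i|\Delta_i|}{n^3}.$$
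By Cauchy–Schwarz and $\sigma\ge1/n^2$, its expectation is $\lesssim D(z^{\ell+1},\bar x^\ell)D(\bar x^\ell,z^\ell)\lesssim\rho$. This proves the first bound in (10).

For the second bound, note that $L_i(z^{\ell+1};z_i^\ell)$ is zero for $i\notin S_\ell$ and nonpositive for $i\in S_{\ell+1}$. For $i\in G_\ell$, we have $z_i^{\ell+1}=\bar x_i^\ell$, and $z_i^\ell$ is a best response to $z_{-i}^\ell$. By (8) and (3),
$$L_i(z^{\ell+1};z_i^\ell)\le\operatorname{gap}_i(z^{\ell+1})+\sigma\|\Delta_i\|^2\lesssim\operatorname{gap}_i(z^{\ell+1})+\operatorname{gap}_i(\bar x_i^\ell,z_{-i}^\ell).$$
Both gaps are $\lesssim\psi(\sqrt\rho)$, by (5), (9) and Lemma 3(iii). This proves (10).

**Step 2: summing around a cycle.** Fix $J\le M+1$, and write
$$y_i^\ell=y(z_i^\ell),\qquad Y^\ell=Y(z^\ell),\qquad \nu^\ell=(Y^\ell)^{-2},\qquad Q^\ell=\tfrac12\sum_i(y_i^\ell)^2.$$
In the sum
$$\Sigma:=L(z^1;z^J)+\sum_{\ell<J}L(z^{\ell+1};z^\ell)$$
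the costs cancel. Thus $\Sigma=\mathbb E[\Sigma_1+\Sigma_2]$, where the two parts come from the two terms of $w_i$.

Using $s-1\ge\ln s$ and $Y^J/Y^1\in[1/\kappa,\kappa]$,
$$\Sigma_1=\frac{Y^J}{Y^1}-1+\sum_{\ell<J}\Big(\frac{Y^\ell}{Y^{\ell+1}}-1\Big)\ge\frac{Y^J}{Y^1}-1-\ln\frac{Y^J}{Y^1}\gtrsim\frac{(Y^J-Y^1)^2}{n^2}.$$
Using $s(s-t)=\frac12(s^2-t^2)+\frac12(s-t)^2$, and then summing by parts,
$$\begin{aligned}\Sigma_2&=\nu^1\sum_iy_i^1(y_i^1-y_i^J)+\sum_{\ell<J}\nu^{\ell+1}\sum_iy_i^{\ell+1}(y_i^{\ell+1}-y_i^\ell)\\&\ge\frac{\nu^1}2\sum_i(y_i^J-y_i^1)^2+\sum_{\ell<J}(\nu^{\ell+1}-\nu^1)(Q^{\ell+1}-Q^\ell)\\&=\frac{\nu^1}2\sum_i(y_i^J-y_i^1)^2+\sum_{\ell<J}(\nu^{\ell+1}-\nu^\ell)(Q^J-Q^\ell).\end{aligned}$$
By (9), $\|\nu^{\ell+1}-\nu^\ell\|\lesssim\sqrt\rho/n^2$. Also,
$$\|Q^J-Q^\ell\|\le\kappa\sum_i\|y_i^J-y_i^\ell\|\lesssim\min\big\{n,\ \eta\sqrt{n/\sigma}\big\}.$$

To bound $\Sigma$ from above, recall that $z^1$ is an NE of the whole game. Hence $L_i(z^1;\frac12(z_i^1+z_i^J))\le0$ for each $i$. Together with (2), the convexity of $c_i$ and $w_i\ge c/n$, this gives
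$$L(z^1;z^J)\le-\frac{c\mu}n\sum_i\|y_i^J-y_i^1\|^2.$$
The other terms of $\Sigma$ are bounded by (10). Combining the lower and upper bounds on $\Sigma$, and maximizing over $J$, yields
$$\eta^2\lesssim\min\big\{M\rho,\ n\psi(\sqrt\rho)\big\}+\frac{M\sqrt\rho}n\min\Big\{1,\frac\eta{\sqrt{n\sigma}}\Big\}.\tag{11}$$

**Step 3: conclusion.** We have $n\psi(\sqrt\rho)=\min\{\sqrt\rho,\rho/(n\sigma)\}$. Since $M\le n$ and $n\sigma\ge1/n$, the last term of (11) is at most each of
$$\eta\sqrt{M\rho},\qquad\sqrt\rho,\qquad\eta\sqrt{\rho/(n\sigma)}.$$
An inequality $\eta^2\lesssim X+\eta\sqrt X$ implies $\eta^2\lesssim X$. Therefore $\eta\lesssim\eta_*$, where
$$\eta_*^2:=\min\big\{M\rho,\ \sqrt\rho,\ \rho/(n\sigma)\big\}\ge\rho/2.$$
By (9), $D(\bar x^\ell,x^{\rm eq})\lesssim\eta_*$ for all $\ell$. Each publisher $i$ belongs to some $G_\ell$, and then $x_i^{\rm eq}=\bar x_i^\ell$. By (5) and Lemma 3(iii),
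$$\operatorname{gap}_i(x^{\rm eq})\lesssim\psi(\eta_*).\tag{12}$$
For $\mu=0$ we have $\psi(h)=\min\{h/n,h^2\}$, and so
$$\psi(\eta_*)\le\min\big\{M\rho,\ \sqrt{M\rho}/n,\ \rho^{1/4}/n\big\}=\mathcal E(n,M,\delta).\qquad∎$$

### B.4 Proof of Theorem 2, Part II

Let $g(t)=b-t$ and $\rho=n\delta$. In this subsection, constants depend only on $b$, and $\asymp$ denotes equality up to such constants.

**The distance.** Let $\phi$ be the convolution of $\max\{|t|-\frac14,0\}$ with a smooth even probability density supported on $[-\frac18,\frac18]$. Then $\phi$ is smooth, even and convex. It vanishes for $|t|\le\frac18$, and equals $|t|-\frac14$ for $|t|\ge\frac38$. On $[0,1]^2$, define
$$d_0(a,a'):=\tfrac12\big(|a_1-a_1'|+\phi(a_2-a_2')\big).$$
All initial documents and information needs will have first coordinate $0$ or $1$. Hence $d_0$ meets all the requirements of the model, except that it vanishes at some pairs of distinct points.

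This defect is repaired by taking $d=(1-\zeta)d_0+\frac\zeta2\|a-a'\|_2^2$ for a small $\zeta>0$. The utilities converge uniformly as $\zeta\to0$, and so do the gaps and average regrets. It therefore suffices to construct, under $d_0$, a dynamics with $\operatorname{Reg}_i^t\le\delta t/2$ and the required gaps.

**The game.** The information needs are $(1,0)$ and $(1,1)$, with equal probabilities. We say that the document $(s,\frac12+v)$ has *quality* $s$ and *slant* $v$. For $|v|\le\frac18$, its two activations are
$$\tfrac12(q+s\pm v),\qquad q:=2b-\tfrac54>\tfrac34.$$
There are three kinds of publishers.

- *Carriers* have initial document $(1,\frac12)$ and $\lambda_i=1$. They always use quality $1$.
- *Witnesses* have initial document $(0,\frac12)$. They always play $(1,\frac12)$.
- *Pushers* have initial document $(0,\frac12)$. They start by playing it.

A slant of size at most $\frac18$ is free. Quality $s$ costs a witness or a pusher $\lambda_is/2$.

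At a profile without slants, publisher $i$ has exposure $F(s_i,W_i)$, where
$$F(s,W):=\frac{q+s}{q+s+W},\qquad W_i:=\sum_{j\ne i}(q+s_j).$$
Her utility against such a profile is concave and even in her slant, so she has a best response without slant. In particular, carriers have zero gap there.

We have $0<F_s\le\frac1{4q}\le\frac13$. For $n\ge16$, $s\in[0,1]$ and $(n-1)q\le W\le(n-1)(q+1)$, we also have
$$-F_{ss}=\frac{2W}{(q+s+W)^3}\asymp\frac1{n^2},\qquad -F_{sW}=\frac{W-q-s}{(q+s+W)^3}\asymp\frac1{n^2}.\tag{13}$$

A *block* consists of two rounds with the same qualities $s_j$. The slants are $v_j$ in the first round and $-v_j$ in the second, where $|v_j|\le\frac18$.

**Lemma 5.** *For a block, let $Z=\sum_j(q+s_j)$ and $V=\sum_jv_j$. Let $e_i$ be the gap of publisher $i$ at the profile with the same qualities and no slants. Her average gain over the block from deviating to any fixed document is at most*
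$$e_i+\frac{v_iV}{Z^2-V^2}+C\,\frac{(V-v_i)^2}{n^3}.\tag{14}$$

*Proof.* In either round, her exposure is
$$\frac12\Big(\frac{q+s_i+v_i}{Z+V}+\frac{q+s_i-v_i}{Z-V}\Big)=\frac{(q+s_i)Z-v_iV}{Z^2-V^2}\ge F(s_i,W_i)-\frac{v_iV}{Z^2-V^2}.$$
The average utility of a fixed document over the block is concave and even in its slant. We may therefore assume that the deviation has zero slant and some quality $s$. With $Z'=q+s+W_i$, its exposure is
$$\frac{(q+s)Z'}{Z'^2-(V-v_i)^2}\le F(s,W_i)+C\,\frac{(V-v_i)^2}{n^3},$$
because $Z'\ge3n/4$ and $|V-v_i|\le n/8$. Subtracting and including the costs gives (14). ∎

**The main case: $n\ge16$ and $M\ge2$.** Let
$$K:=\big\lfloor\min\{M-1,\ n/4,\ \rho^{-1/2}\}\big\rfloor\ge1,\qquad m:=\Big\lfloor\frac n{4K}\Big\rfloor\ge\frac n{8K}.$$
Then $K\asymp\min\{M,\rho^{-1/2}\}$. Take $\lfloor n/4\rfloor$ witnesses and $K$ groups of $m$ pushers. The remaining $n_c\ge n/2$ publishers are carriers.

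Let $x^\circ$ be the profile without slants in which the pushers have quality $0$ and all others have quality $1$. For witnesses and pushers, set
$$\lambda_i:=2F_s(s_i^\circ,W_i^\circ)\in(0,1].$$
By concavity, $x^\circ$ is an NE.

For constants $\alpha\in(0,\frac1{64}]$ and $\alpha'\in(0,1]$, to be chosen below, put
$$V:=\alpha n\sqrt\rho,\qquad\omega:=V/m,\qquad\theta:=\alpha'\omega/\sqrt K.$$
Then $\omega\le8\alpha K\sqrt\rho\le\frac18$ and $2V/n_c\le\frac18$.

*The dynamics.* Fix any even $T\ge8/\delta$. Everybody plays $x^\circ$ for $T$ rounds, after which the witnesses stop. For $\ell=1,\dots,K$, divide the rounds in $(2^{\ell-1}T,2^\ell T]$ into identical blocks, as follows.

| Publisher | Quality $s_i$ | Slant $v_i$ |
|---|---|---|
| carrier | $1$ | $2V/n_c$ |
| witness | $1$ | $0$ |
| pusher in an earlier group | $\theta/2$ | $0$ |
| pusher in group $\ell$ | $\theta$ | $-\omega$ |
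| pusher in a later group | $0$ | $0$ |

The total slant is $2V-m\omega=V$. Group $\ell$ stops at time $2^\ell T$, when its average document has quality $\theta/2$ and no slant, in agreement with the table. The carriers stop at time $2^KT$. This is a committing dynamics with $K+1\le M$ stopping times.

*The regret.* Since $|v_i|\le V$, the last term of (14) is $\lesssim V^2/n^3=\alpha^2\delta$ for every publisher. For a carrier, $e_i=0$, and the middle term is also $\lesssim\alpha^2\delta$.

Every pusher faces $0\le W_i-W_i^\circ\le Km\theta$. By (13), quality $0$ remains her best response in the absence of slants. For a pusher in a later group, the first two terms of (14) therefore vanish. For a pusher in group $\ell$, (13) gives
$$e_i=\int_0^\theta\big(F_s(0,W_i^\circ)-F_s(s,W_i)\big)\,ds\lesssim\frac{Km\theta^2}{n^2}=\frac{\alpha'^2\,\omega V}{n^2},$$
while the middle term of (14) is at most $-\omega V/((q+1)n)^2$. Choose $\alpha'$ small enough that these two terms have a nonpositive sum. Then choose $\alpha$ small enough that (14) is at most $\delta/4$ for every publisher who has not stopped.

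The first $T$ rounds contribute no regret, and complete blocks contribute at most $\delta/4$ per round. An incomplete block contributes at most $2\le\delta T/4$. Thus $\operatorname{Reg}_i^t\le\delta t/2$ for all $t\le T_i$.

*The final gap.* The committed profile has no slants. In it, each witness faces $W_i=W_i^\circ+H$, where
$$H=Km\theta/2=\alpha'\sqrt K\,V/2\asymp n\sqrt{K\rho}.$$
By (13), lowering her quality by $e\in[0,1]$ gains
$$\int_{1-e}^1\big(F_s(1,W_i^\circ)-F_s(s,W_i^\circ+H)\big)\,ds\ge\frac{ceH-Ce^2}{n^2}.$$
With $e=\min\{1,cH/(2C)\}$, this is
$$\gtrsim\frac{\min\{H^2,H\}}{n^2}\asymp\min\big\{M\rho,\ \sqrt\rho,\ \sqrt{M\rho}/n,\ \rho^{1/4}/n\big\}=\mathcal E(n,M,\delta).$$
The equality holds because $\sqrt{M\rho}/n\le\sqrt\rho$.

**The remaining cases.** Take $n-1$ carriers and one pusher with $\lambda_i=1$. Since $0<F_s\le\frac13$, the pusher's gap at a profile without slants lies in $[s/6,s/2]$, where $s$ is her quality.

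If $n<16$, she plays quality $\delta$ in every round, nobody slants, and all stop together at an arbitrary time. Every average regret is at most $\delta/2$, and her final gap is at least $\delta/6$. This suffices because $\mathcal E(n,M,\delta)\le256\,\delta$.

If $n\ge16$ and $M=1$, let
$$V=\alpha n\sqrt\rho,\qquad\omega=\min\{\tfrac18,V\},\qquad\theta=\frac{\omega V}{((q+1)n)^2},$$
with $\alpha\le\frac1{64}$ and $T$ as before. For $T$ rounds, everybody plays her initial document, which is an NE. They then play blocks until all stop at time $2T$. In these blocks, the pusher has quality $\theta$ and slant $-\omega$, and each carrier has slant $(V+\omega)/(n-1)$.

The pusher has $e_i\le\theta/2$, so her first two terms in (14) have a nonpositive sum. All other terms are $\lesssim\alpha^2\delta$. For small $\alpha$, the regret is bounded as in the main case. Her committed quality is $\theta/2$, so her gap is at least
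$$\theta/12\asymp\min\{\rho,\sqrt\rho/n\}=\mathcal E(n,1,\delta).\qquad∎$$

### B.5 Proofs of Corollary 1 and Propositions 2 and 3

We first dispose of the range $\delta>1/n$. Exposure is at most $\kappa/n$. Comparing a publisher's play with her initial document shows that her average cost up to time $T_i$ is at most $\delta+\kappa/n$. By convexity, the same bound holds for $c_i(x_i^{\rm eq})$. Hence
$$\operatorname{gap}_i(x^{\rm eq})\le\delta+2\kappa/n\lesssim\delta\qquad\text{when }\delta>1/n.\tag{15}$$

*Proof of Corollary 1.* We have $\mathcal E(n,M,\delta)\le\sqrt\delta$ and
$$\mathcal E(n,1,\delta)\le(n\delta)^{1/3}\big(\sqrt{\delta/n}\big)^{2/3}=\delta^{2/3}.$$
The upper bounds follow from Part I and (15). For the lower bounds, apply Part II with $n=\lfloor\delta^{-1/3}\rfloor$, and with $M=n$ or $M=1$. ∎

*Proof of Proposition 2.* Take $\mu=0$, $\rho=n\delta$ and $\delta_t=\delta(T_{\min}/t)^\beta$. Since $t\delta_t$ is nondecreasing, Lemma 3 applies at each time $t\in[T_{\min},T_{\max}]$, with $\delta_t$ in place of $\delta$. By its part (i) and Lemma 2,
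$$\|Y(\hat x^{(t')})-Y(\hat x^{(t)})\|/n\lesssim\sqrt{n\delta_t}\qquad\text{for }t/2\le t'\le t.$$
Fix $i$, and sum this inequality along the times $\min\{2^jT_i,T_{\max}\}$ until $T_{\max}$ is reached. Her own average document is constant along these times, so
$$h_i(\hat x^{(T_i)},x^{\rm eq})\lesssim\sqrt\rho\sum_{j\ge0}2^{-j\beta/2}\lesssim\sqrt\rho/\beta.$$
By (5) and Lemma 3(iii),
$$\operatorname{gap}_i(x^{\rm eq})\lesssim\beta^{-2}\psi(\sqrt\rho)=\beta^{-2}\min\{n\delta,\sqrt{\delta/n}\}.\qquad∎$$

*Proof of Proposition 3.* By (15), we may assume that $\delta\le1/n$. For the squared Euclidean distance,
$$d(a',x^*)-d(a,x^*)=\nabla_ad(a,x^*)\cdot(a'-a)+d(a,a'),$$
and the left side has absolute value at most $2\sqrt{d(a,a')}$. Since $g$ is concave and decreasing, it follows that
$$y(a')\le y(a)+\nabla y(a)\cdot(a'-a)-|g'(0)|\,d(a,a'),$$
$$(y(a')-y(a))^2\le4g'(1)^2\,d(a,a').$$
Thus (1) holds with $\mu=\min\{1,|g'(0)|/(4g'(1)^2)\}>0$. By (12) and $n\sigma\ge\mu$,
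$$\operatorname{gap}_i(x^{\rm eq})\lesssim\frac{\eta_*^2}{n^2\sigma}\le\frac\rho{n^3\sigma^2}\le\frac\delta{\mu^2}.\qquad∎$$

### B.6 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* Let $\phi$ be as in B.4, write $d_i=d(x_i,x^*)$, and define
$$r_1:=\tfrac12+\tfrac12\big[(1-\phi(d_1))\,d_2-(1-\phi(d_2))\,d_1\big],\qquad r_2:=1-r_1.$$
On $[0,1]$, the function $\phi$ is convex and nondecreasing, with values in $[0,\frac34]$. Hence $r$ is a symmetric ranking function, and each $r_i$ is convex and strictly increasing in the rival's distance. It is therefore convex in the rival's document. The sum of the utilities is $1$ minus a convex cost, so every induced game is socially concave.

Take $k=1$, $d(a,a')=|a-a'|$, the single information need $0$, both initial documents at $1$, and $(\lambda_1,\lambda_2)=(\frac38,\frac12)$. For $x_1\le\frac18$ and $x_2\ge\frac38$,
$$\frac{\partial u_1}{\partial x_1}=\frac12\Big(x_2-\frac12\Big),\qquad\frac{\partial u_2}{\partial x_2}=-\frac{x_1}2.$$
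Publisher 1 always plays $0$. Publisher 2 plays $\frac12$ until time $T_1$, and then plays $1$ until time $T_2$. By concavity, each publisher best-responds in every round up to her stopping time, so her regret is nonpositive.

At the end, $x_2^{\rm eq}=\frac12+\frac{T_2-T_1}{2T_2}$. By moving to $\frac18$, publisher 1 gains $\frac{T_2-T_1}{32T_2}$. ∎

*Proof of Proposition 5.* Take the single information need $1$ and both initial documents at $0$, so that publisher $i$ has activation $\xi+x_i$. Let $\lambda_1=1$ and $\lambda_2=\xi/(1+2\xi)^2$. At the profile $(0,1)$, publisher 1 has negative marginal utility and publisher 2 has zero marginal utility. This profile is therefore an NE.

It is played for $T$ rounds, after which publisher 1 stops. Publisher 2 then plays $\frac14$ until time $3T$. In each of these rounds she loses at most $\xi/(\frac14+2\xi)\le4\xi$ relative to her best response. The committed profile is $(0,\frac12)$. By moving to $\frac15$, publisher 1 gains
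$$\frac{\frac15+\xi}{\frac7{10}+2\xi}-\frac\xi{\frac12+2\xi}-\frac15\ge\frac27-2\xi-\frac15\ge\frac1{16}.\qquad∎$$

### B.7 Regret at one's own stopping time is not enough

Take two publishers, $k=1$, $d(a,a')=|a-a'|$ and $g(t)=2-t$. Let the information need be $1$, let both initial documents be $0$, and let $(\lambda_1,\lambda_2)=(\frac29,1)$. Then $0$ is a dominant strategy for publisher 2.

Publisher 2 plays $1$ until time $T_1$, and then plays $0$ until time $T_2$, so $\operatorname{Reg}_2^{T_2}\le T_1$. Publisher 1 plays $0$, which is a best response to $1$, so $\operatorname{Reg}_1^{T_1}=0$. As $T_2/T_1\to\infty$, both ratios $\operatorname{Reg}_i^{T_i}/T_i$ tend to zero, and $x^{\rm eq}\to(0,0)$. At $(0,0)$, publisher 1 has marginal utility $\frac14-\frac29>0$, so her gap does not tend to zero.
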